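# Convoluted Support Matrix Machine without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Support matrix machines learn a rank-$r$ classifier of $p\times q$ inputs from about $(p+q)r$ observations, provided the design is well conditioned. For an arbitrary design, the standard options are to vectorize, which needs about $pq$ observations, or to search over low-rank matrices in exponential time. We construct convex procedures that connect these extremes. At level $k\le r\min(p,q)$, each input is lifted to a matrix of size $(rpq)^{O(k+1)}$, the lifted inputs are balanced by operator scaling, and a support matrix machine is fitted. The effective dimension is $d_k\asymp r^2pq/(k+1)$, with no logarithmic factor. For every data distribution, the expected excess hinge or convoluted hinge risk over rank-$r$ rules with bounded mean square score is $O\{(d_k/n)^{1/2}\}$. It is $O(d_k/n)$ when the scores are bounded and the smoothed loss is strongly convex on their range. These bounds carry a ridge term that can be made arbitrarily small; its size and the condition number affect the running time only logarithmically. The fitted classifier is generally nonlinear, and we give a linear version for sub-Gaussian inputs with known second moments. For $k\ge r^2$, a lower bound against polynomial tests of degree $k$ matches $d_k$ up to a constant. The construction extends to tensors.

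*Key words and phrases:* Convolution-type smoothing, ill-conditioned design, matrix concentration, operator scaling, time–sample tradeoff.

## 1. Introduction

The support matrix machine (SMM) of Luo et al. (2015) classifies $\mathbf X\in\mathbb R^{p\times q}$ by the sign of $a+\mathrm{tr}(\mathbf X^\top\mathbf A)$ and penalizes the nuclear norm of $\mathbf A$. Chen and Chen (2024) smoothed its hinge loss by convolution and proved the squared error rate $(p+q)r/n$ when the population coefficient has rank $r$. As they emphasize, this replaces the requirement $n\gg pq$ of a vectorized classifier by $n\gg(p+q)r$.

That gain rests on a restricted eigenvalue (RE) condition, their Assumption (A2). Similar conditions underlie the theory of trace regression (Negahban and Wainwright, 2011; Fan et al., 2019). They are hard to justify for images and electroencephalograms, whose entries are strongly correlated. Bounds that avoid them depend on the nuclear norm of $\mathbf A$, which can be arbitrarily large for a rule with scores of order one. Whitening helps when the covariance is a Kronecker product, but in general it destroys the low rank.

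Imposing the rank constraint directly raises a computational difficulty. Even weighted rank-one least squares is NP-hard (Gillis and Glineur, 2011), and exhaustive search takes time exponential in $r\min(p,q)$. Partial search achieves little. For rank one, guessing $k$ coordinates of the left factor only lowers the dimension from $pq$ to about $(p-k)q$.

This paper shows that a comparable amount of computation divides the dimension by $k$, for every design. We make three contributions. First, we give a convex procedure with effective dimension of order $r^2pq/(k+1)$ whose risk bounds need no eigenvalue, tail or moment condition on $\mathbf X$. For fixed $r$, it reaches any constant fraction of $pq$ in polynomial time. For fixed $r$, $p=q$ and $0<\delta<1$, it reaches $p^{2-\delta}$ in time $\exp\{O(p^\delta\log p)\}$. At the last level it reaches $(p+q)r$. To our knowledge, no earlier method guaranteed even a constant-factor saving over vectorization for all designs in subexponential time. Second, we prove a matrix Khintchine inequality for series with unequal row and column variances. It removes a logarithm that would otherwise cancel the gain at every fixed $k$. Third, we prove a lower bound for low-degree polynomial tests with the same dependence on $p$, $q$, $r$ and $k$.

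Ill-conditioned designs have been studied mainly in sparse regression. Zhang et al. (2014) showed, under a complexity assumption, that efficient sparse estimators cannot avoid the RE constant. Kelner et al. (2024) rescaled the Lasso to handle certain latent-factor designs. That paper and Buhai et al. (2024) derived hardness from a negatively spiked covariance, which is also the device behind our lower bound.

Our algorithm draws on two other lines of work. Lifting to higher-degree monomials is the relinearization idea of Kipnis and Shamir (1999). Johnston et al. (2023) used such lifts to find low-rank matrices in generic subspaces. Related lifts give time–signal tradeoffs for tensor principal component analysis (Wein et al., 2019; Hastings, 2020) and for refuting semirandom constraints (Guruswami et al., 2022), where Hsieh et al. (2023) introduced a diagonal reweighting. Our balancing step is operator scaling (Gurvits, 2004; Garg et al., 2020), the matrix analogue of the transform of Forster (2002). The new observation is that the two operations together turn the prediction norm of every low-rank rule into a nuclear norm, exactly.

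Section 2 defines the classifier, Section 3 states its statistical properties, and Section 4 treats its computation. Section 5 concludes. All proofs are in the Supplementary Material at the end.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^\top\mathbf B)$. The symbol $\preceq$ is the positive semidefinite order, and $\mathbf z=\mathrm{vec}(\mathbf Z)$. We set $\|\xi\|_{\psi_2}=\inf\{t>0:E\exp(\xi^2/t^2)\le2\}$. The letter $C$ denotes an absolute constant whose value may change.

## 2. Lifted Convoluted Support Matrix Machine

### 2.1 Low-rank rules as rank-one rules

Let $(Y_i,\mathbf X_i)$, $i\le n$, be independent copies of $(Y,\mathbf X)\in\{-1,1\}\times\mathbb R^{p\times q}$. Let $\mathcal L$ be a convex, 1-Lipschitz loss. Examples are the hinge loss $(1-t)_+$ and its convolution $\mathcal L_h$ with $K_h(t)=K(t/h)/h$, where $K$ is a symmetric density with a finite first moment. For a function $f$, put
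$$\mathcal R(f)=E\mathcal L\{Yf(\mathbf X)\},\qquad \|f\|_2^2=Ef(\mathbf X)^2 .$$
For $1\le r\le\min(p,q)$, let $\mathcal F_r$ consist of the rules $f(\mathbf X)=a+\langle\mathbf X,\mathbf A\rangle$ with $\mathrm{rank}(\mathbf A)\le r$. Write $\Lambda(f)=1+|a|+\|\mathbf A\|_*$.

We allow a pilot rule $f_0$, which may be zero. Set $P=rp+2$ and $Q=rq+2$, and form the block diagonal matrix
$$\mathbf Z(\mathbf X)=\mathrm{diag}\{\mathbf X,\ldots,\mathbf X,1,f_0(\mathbf X)\}\in\mathbb R^{P\times Q}$$
with $r$ copies of $\mathbf X$. For every $f\in\mathcal F_r$ and $c\in\mathbb R$, there is a matrix $\boldsymbol\theta=\mathbf u\mathbf v^\top$ with
$$\langle\mathbf Z(\mathbf X),\boldsymbol\theta\rangle=f(\mathbf X)+cf_0(\mathbf X),\qquad\|\boldsymbol\theta\|_F=\|\mathbf A\|_*+|a|+|c|.\tag{2.1}$$
To obtain $\mathbf u$, stack the left singular vectors of $\mathbf A$, each multiplied by the square root of its singular value, and append $|a|^{1/2}$ and $|c|^{1/2}$. Form $\mathbf v$ in the same way from the right singular vectors, giving its last two entries the signs of $a$ and $c$.

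### 2.2 Lifting and balancing

Fix an integer $k\ge0$. Let $\mathcal I_k$ be the set of pairs $(\alpha,\beta)$ of nonnegative integer vectors, of lengths $P$ and $Q$, whose entries each sum to $k$. Define
$$N_k=|\mathcal I_k|=\binom{P+k-1}{k}\binom{Q+k-1}{k},\qquad\rho_k=\frac{N_{k+1}}{N_k}=\frac{(P+k)(Q+k)}{(k+1)^2}.$$
The *effective dimension* is $d_k=(k+1)\rho_k$. For $k\le r\min(p,q)$,
$$\frac{r^2pq}{k+1}\le d_k\le\frac{16\,r^2pq}{k+1}.\tag{2.2}$$

The *lift* of $\mathbf Z\in\mathbb R^{P\times Q}$ is a matrix $\mathbf L(\mathbf Z)$ with rows indexed by $\mathcal I_k$ and columns by $\mathcal I_{k+1}$. With $e_j$ denoting a coordinate vector, its entries are
$$\mathbf L(\mathbf Z)_{(\alpha,\beta),(\alpha+e_j,\beta+e_l)}=\frac{\{(\alpha_j+1)(\beta_l+1)\}^{1/2}}{k+1}\,Z_{jl},$$
and all other entries are zero. Given $\mathbf u$ and $\mathbf v$, let $\boldsymbol\phi_k\in\mathbb R^{N_k}$ have entries $\{\binom k\alpha\binom k\beta\}^{1/2}\mathbf u^\alpha\mathbf v^\beta$, with multinomial coefficients. Since $(\alpha_j+1)\binom{k+1}{\alpha+e_j}=(k+1)\binom k\alpha$,
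$$\mathbf L(\mathbf Z)\boldsymbol\phi_{k+1}=(\mathbf u^\top\mathbf Z\mathbf v)\,\boldsymbol\phi_k.\tag{2.3}$$
For a matrix unit $\mathbf E_{jl}$, each row and column of $\mathbf L(\mathbf E_{jl})$ has at most one nonzero entry. Summing the squared entries gives
$$\sum_{j,l}\mathbf L(\mathbf E_{jl})^\top\mathbf L(\mathbf E_{jl})=\mathbf I,\qquad\sum_{j,l}\mathbf L(\mathbf E_{jl})\mathbf L(\mathbf E_{jl})^\top=\rho_k\mathbf I.\tag{2.4}$$

For a positive semidefinite $\mathbf S=\sum_i\mathbf z_i\mathbf z_i^\top$ of order $PQ$, define the adjoint maps
$$\Phi_{\mathbf S}(\boldsymbol\Omega)=\sum_i\mathbf L(\mathbf Z_i)^\top\boldsymbol\Omega\,\mathbf L(\mathbf Z_i),\qquad\Phi^*_{\mathbf S}(\mathbf H)=\sum_i\mathbf L(\mathbf Z_i)\,\mathbf H\,\mathbf L(\mathbf Z_i)^\top.$$
They depend only on $\mathbf S$ and are linear in it. On positive semidefinite arguments they are increasing in $\mathbf S$.

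Let $\mathbf S$ be positive definite and let $\mathbf W$ be an invertible matrix of order $N_k$. By (2.4), $\mathbf G=\Phi_{\mathbf S}(\mathbf W^\top\mathbf W)$ is positive definite. We call $\mathbf W$ *balanced* for $\mathbf S$ if
$$\mathbf W\Phi_{\mathbf S}^*(\mathbf G^{-1})\mathbf W^\top\preceq2\rho_k\mathbf I.\tag{2.5}$$
Algorithm 1 in Section 4 computes a balanced $\mathbf W$ from $\mathbf S$ alone. The transformed input is
$$\mathbf F(\mathbf Z)=\mathbf W\,\mathbf L(\mathbf Z)\,\mathbf G^{-1/2}.$$

**Proposition 1.** *Let $\mathbf W$ be balanced for a positive definite $\mathbf S$.*

*(i) For every $\boldsymbol\theta=\mathbf u\mathbf v^\top$, there is a matrix $\boldsymbol\Theta$ of rank at most one such that*
$$\langle\mathbf F(\mathbf Z),\boldsymbol\Theta\rangle=\langle\mathbf Z,\boldsymbol\theta\rangle\ \text{ for all }\mathbf Z,\qquad\|\boldsymbol\Theta\|_*^2=\mathrm{vec}(\boldsymbol\theta)^\top\mathbf S\,\mathrm{vec}(\boldsymbol\theta).$$

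*(ii) If $\sum_i\mathbf z_i\mathbf z_i^\top\preceq\mathbf S$, and the $\epsilon_i$ are independent random signs or independent standard normal variables, then*
$$E\Big\|\sum_i\epsilon_i\mathbf F(\mathbf Z_i)\Big\|^2\le69\,d_k.$$

Part (i) replaces the RE condition. A small restricted eigenvalue arises when $\mathbf Z\mathbf v$ is nearly orthogonal to $\mathbf u$ for most inputs. By (2.3), the corresponding lifted vectors are always parallel. Part (ii) bounds the noise that the penalty must control.

### 2.3 The classifier

One *step* takes a pilot $f_0$ with $|f_0|\le B\le\infty$, tuning parameters $\lambda,\tau>0$, and $2\nu-1$ observations. To score a new input $\mathbf X$, set $\mathbf X_{2\nu}=\mathbf X$ and $\mathbf Z_i=\mathbf Z(\mathbf X_i)$, and compute $\mathbf F$ from
$$\mathbf S=\frac1{2\nu}\sum_{i=1}^{2\nu}\mathbf z_i\mathbf z_i^\top+\tau\mathbf I.$$
Write $f_{\boldsymbol\Theta}=f_0+\langle\mathbf F\{\mathbf Z(\cdot)\},\boldsymbol\Theta\rangle$. Let $\widehat{\boldsymbol\Theta}$ be the solution of least Frobenius norm of
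$$\min_{\boldsymbol\Theta}\ \frac1\nu\sum_{i=1}^{\nu}\mathcal L\{Y_if_{\boldsymbol\Theta}(\mathbf X_i)\}+\lambda\|\boldsymbol\Theta\|_*^2\quad\text{s.t.}\quad\max_{i\le2\nu}|f_{\boldsymbol\Theta}(\mathbf X_i)|\le B.\tag{2.6}$$
The score is $\widehat f(\mathbf X)=f_{\widehat{\boldsymbol\Theta}}(\mathbf X)$, and the predicted label is its sign. With $f_0=0$, $B=\infty$ and $\mathcal L=\mathcal L_h$, this is the low-rank convoluted SMM on the transformed inputs, with its penalty squared. Because the new input enters $\mathbf S$, the function $\widehat f$ is generally nonlinear.

The *one-step classifier* uses $f_0=0$, $B=\infty$ and $\nu=\lceil n/2\rceil$.

The *multistep classifier*, for $n\ge4$ and finite $B$, starts from $\widehat f_0=0$ and takes $T=\lfloor\log_2n\rfloor-1$ steps. Step $t$ uses fresh observations, $\nu_t=2^{t-1}$ and the pilot $\widehat f_{t-1}$, and returns $\widehat f_t$. The output is $\widehat f_T$. At most $n$ observations are used.

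## 3. Statistical Theory

### 3.1 Risk bounds

The first two theorems hold for every distribution of $(Y,\mathbf X)$.

**Theorem 1.** *For every $f\in\mathcal F_r$ with $\|f\|_2<\infty$, the one-step classifier satisfies*
$$E\mathcal R(\widehat f)\le\mathcal R(f)+\lambda\{\|f\|_2^2+\tau\Lambda(f)^2\}+\frac{276\,d_k}{\lambda n}.$$
*In particular, if $\|f\|_2^2+\tau\Lambda(f)^2\le b^2$ and $\lambda=(276\,d_k/n)^{1/2}/b$, then*
$$E\mathcal R(\widehat f)\le\mathcal R(f)+34\,b\,(d_k/n)^{1/2}.$$

Both the hinge loss and $\mathcal L_h$ dominate the zero–one loss, so for these losses the right-hand side also bounds the misclassification probability.

Smoothing gives a faster rate. Since $\mathcal L_h''(t)=K_h(1-t)$, the curvature of $\mathcal L_h$ on $[-B,B]$ is at least
$$\mu(B)=\inf_{|t|\le B}K_h(1-t).$$
This is positive for the Gaussian, logistic and Laplacian kernels.

**Theorem 2.** *Let $\mathcal L=\mathcal L_h$, $\mu=\mu(B)>0$ and $\lambda=\mu/6$. For every $f\in\mathcal F_r$ with $|f(\mathbf X)|\le B$ almost surely, the multistep classifier satisfies*
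$$E\mathcal R(\widehat f_T)\le\mathcal R(f)+\frac{C\,d_k}{\mu n}+\mu\tau\Lambda(f)^2.$$

We make three remarks. First, the size of the coefficients enters only through the term in $\tau$. The running time is polynomial in $\log(1/\tau)$, so this term can be made exponentially small. Second, neither theorem assumes that the best linear rule has low rank. Third, for fixed $B$ and $h$, taking $k=r\min(p,q)$ in Theorem 2 gives the rate $(p+q)r/n$ with no condition on the design.

When the second moments are known, the method returns a coefficient matrix. We use the following assumptions.

**(B1)** The first and second moments of $\mathbf X$ are known, and $\|f(\mathbf X)\|_{\psi_2}\le m_0\|f\|_2$ for every affine function $f$.

**(B2)** The loss is $\mathcal L_h$, and $\mathcal R$ has a minimizer $f^*$ over all affine functions with $f^*\in\mathcal F_r$ and $\|f^*\|_2\le B$.

The tail bound in (B1) holds for every Gaussian design with an absolute $m_0$. The low-rank requirement in (B2) is that of Chen and Chen (2024). Define the *linear multistep classifier* by using $\mathbf S=E(\mathbf z\mathbf z^\top)+\tau\mathbf I$ in each step, with the pilot held fixed, and replacing the constraint in (2.6) by $\|f_{\boldsymbol\Theta}\|_2\le B$. All its iterates are affine, so both changes can be computed from the known moments.

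**Theorem 3.** *Suppose (B1) and (B2) hold, $\mu=\mu(3m_0^2B)/4>0$ and $\lambda=\mu/4$. The linear multistep classifier satisfies*
$$E\|\widehat f_T-f^*\|_2^2\le\frac{Cm_0^2\,d_k}{\mu^2n}+\tau\Lambda(f^*)^2.$$

### 3.2 A lower bound for polynomial tests

Let $\mathbf A=\mathbf U\mathbf V^\top/r^{1/2}$, where $\mathbf U\in\mathbb R^{p\times r}$ and $\mathbf V\in\mathbb R^{q\times r}$ are independent and uniformly distributed with orthonormal columns. Fix $\kappa\ge1$ and an odd measurable link $\psi:\mathbb R\to[-1,1]$.

Under $H_1$, draw $\mathbf A$ once and then draw $n$ independent observations with
$$\mathrm{vec}(\mathbf X)\sim N\{\mathbf 0,\ \mathbf I-(1-\kappa^{-1})\mathrm{vec}(\mathbf A)\mathrm{vec}(\mathbf A)^\top\},\qquad E(Y\mid\mathbf X)=\psi(\kappa^{1/2}\langle\mathbf X,\mathbf A\rangle).$$
The design has condition number $\kappa$. Under $H_0$, the entries of $\mathbf X$ are independent standard normal variables and $Y$ is an independent random sign.

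**Theorem 4.** *Let $1\le D\le n$, and suppose that*
$$\eta=45\max\left[\left\{\frac{n(r^2+D)}{r^2pq}\right\}^{1/2},\ \frac{n}{\kappa(pq)^{1/2}}\right]<1.$$
*Then every polynomial $\mathcal T$ of degree at most $D$ in the data satisfies*
$$\{E_{H_1}(\mathcal T)-E_{H_0}(\mathcal T)\}^2\le\frac{\eta}{1-\eta}\,\mathrm{var}_{H_0}(\mathcal T).$$

Take $\kappa\ge(pq)^{1/2}$ and $D=k\le r\min(p,q)$. Polynomials of degree $k$ then fail to separate the hypotheses when $k\le n\ll r^2pq/(r^2+k)$.

Our classifier separates them above the same threshold. For $\psi=\mathrm{sign}$, the rule $b\kappa^{1/2}\langle\mathbf X,\mathbf A\rangle$ has norm $b$ and hinge risk at most $1/b$. With $b=(n/d_k)^{1/4}$ and small $\tau$, Theorem 1 gives misclassification probability $O\{(d_k/n)^{1/4}\}$ under $H_1$. Under $H_0$ that probability is $1/2$, so a held-out sample distinguishes the hypotheses once $n\gg d_k$. For $k\ge r^2$, (2.2) gives $d_k\asymp r^2pq/(r^2+k)$. For $k<r^2$ the threshold is of order $pq$, and it is attained by applying level zero to the $pq\times1$ input $\mathrm{vec}(\mathbf X)$.

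Polynomials of degree $k$ are a standard proxy for computations of size $(pq)^{O(k)}$ (Kunisky et al., 2019). Theorem 4 is therefore evidence that the tradeoff is optimal. It is not a lower bound against all algorithms.

### 3.3 Tensor inputs

Chen and Chen (2024) ask for globally convergent methods for tensors. Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_m}$ with $m\ge2$. Let $\mathcal F_r$ consist of the affine rules with coefficient $\sum_{s\le r}\sigma_s\mathbf a_{s1}\otimes\cdots\otimes\mathbf a_{sm}$, where the $\mathbf a_{sj}$ are unit vectors. The lift uses one multi-index per mode, and (2.6) remains a convex matrix program.

**Corollary 1.** *Theorems 1–3 hold for tensors, with constants depending on $m$, and with*
$$d_k=\frac{\prod_{j=1}^m(rp_j+2+k)}{(k+1)^{m-1}},\qquad\Lambda(f)=\Big(1+|a|^{2/m}+\sum_s|\sigma_s|^{2/m}\Big)^{m/2}.$$
*If $\mathbf A$ is a tensor product of independent uniform unit vectors and $\kappa\ge n^{1/2}$, Theorem 4 holds with $\eta=15(nD^{m-1}/\prod_jp_j)^{1/2}$.*

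## 4. Optimization Method

The balancing routine repeatedly halves the weight of a direction that violates (2.5).

**Algorithm 1** Balancing the lifted inputs

*Input:* a positive definite matrix $\mathbf S$ and a level $k$.

1. Set $\mathbf W=\mathbf I$.
2. Compute $\mathbf G=\Phi_{\mathbf S}(\mathbf W^\top\mathbf W)$ and $\mathbf H=\mathbf W\Phi_{\mathbf S}^*(\mathbf G^{-1})\mathbf W^\top$.
3. If $\|\mathbf H\|\le2\rho_k$, return $\mathbf W$.
4. Choose a leading unit eigenvector $\boldsymbol\xi$ of $\mathbf H$ by a fixed rule. Replace $\mathbf W$ by $\{\mathbf I-(1-2^{-1/2})\boldsymbol\xi\boldsymbol\xi^\top\}\mathbf W$ and return to step 2.

**Theorem 5.** *Algorithm 1 stops after at most $4N_k\log\kappa(\mathbf S)$ updates, where $\kappa(\mathbf S)$ is the condition number of $\mathbf S$.*

In Section 2.3, $\kappa(\mathbf S)\le1+\max_i\|\mathbf Z_i\|_F^2/\tau$. Balancing gives $\|\mathbf F(\mathbf Z_i)\|\le(2\nu)^{1/2}$, and comparison with $\boldsymbol\Theta=\mathbf 0$ then gives $\|\widehat{\boldsymbol\Theta}\|_*\le(2\nu)^{1/2}/\lambda$. Thus (2.6) is a Lipschitz convex problem on a bounded set, with bounds free of the original design. A projected subgradient method finds a feasible $\varepsilon$-minimizer in polynomially many iterations. Using it adds at most $2\varepsilon$ to the bounds in Theorems 1 and 2, provided the solver ignores the order of the last $\nu$ inputs. Sorting them first ensures this.

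The multistep classifier requires $O(n\log n)$ such programs to evaluate its pilots, and $O(\log n)$ more for each new input. We count eigendecompositions and convex quadratic programs as polynomial-time operations. The total cost is then polynomial in $n$, $\lambda+\lambda^{-1}$, $\varepsilon^{-1}$, $\log\kappa(\mathbf S)$ and
$$N_{k+1}\le\min(PQ,\ e^2\rho_k)^{k+1}.$$

## 5. Conclusion

Low rank can be exploited under every design, and the number of observations needed falls in inverse proportion to the lifting level. For well-conditioned designs, the estimator of Chen and Chen (2024) remains preferable, since it reaches $(p+q)r$ without lifting. Our lifted matrices are large, and we have not evaluated the method numerically.

Two questions remain open. One is whether a linear rule can achieve the same guarantee when the second moments are unknown. The other is whether, for separable data, the dependence on the size of the scores can be removed.

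## Supplementary Material

### A. Proof of Proposition 1

The usual matrix Khintchine inequality would give a bound of order $\rho\log(2N)$ in the next lemma. The proof uses a standard moment recursion (see Tropp, 2018), but keeps the two variances separate. Series with unequal variances were studied by Haagerup and Thorbjørnsen (1999); we have not seen the factor $1/\log\rho$ stated before.

**Lemma 1.** *Let $\mathbf F_i$ be finitely many real matrices of a common size, with $N$ rows. Suppose that $\sum_i\mathbf F_i^\top\mathbf F_i\preceq\mathbf I$ and $\sum_i\mathbf F_i\mathbf F_i^\top\preceq\rho\mathbf I$, where $\rho>1$. For independent random signs or independent standard normal variables $\epsilon_i$,*
$$E\Big\|\sum_i\epsilon_i\mathbf F_i\Big\|^2\le\pi e\rho\Big(1+\frac{\log N}{\log\rho}\Big).$$

*Proof.* Let $\mathbf M=\sum_ig_i\mathbf F_i$, where the $g_i$ are independent standard complex normal variables. For $\ell\ge1$, put $m_\ell=\mathrm{tr}(\mathbf M\mathbf M^*)^\ell=\mathrm{tr}(\mathbf M^*\mathbf M)^\ell$. The integration by parts formula $E(g_i\varphi)=E(\partial\varphi/\partial\bar g_i)$ gives
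$$Em_{\ell+1}=\sum_{t=0}^{\ell}E\sum_i\mathrm{tr}\{\mathbf F_i(\mathbf M^*\mathbf M)^t\mathbf F_i^\top(\mathbf M\mathbf M^*)^{\ell-t}\}.$$

Take orthonormal eigenbases $\mathbf x_a$ of $\mathbf M\mathbf M^*$ and $\mathbf y_b$ of $\mathbf M^*\mathbf M$, with eigenvalues $s_a$ and $s'_b$. The weights $w_{ab}=\sum_i|\mathbf x_a^*\mathbf F_i\mathbf y_b|^2$ satisfy $\sum_bw_{ab}\le\rho$ and $\sum_aw_{ab}\le1$. By Hölder's inequality, the sum over $i$ above is
$$\sum_{a,b}w_{ab}s_a^{\ell-t}(s'_b)^t\le\Big(\sum_{a,b}w_{ab}s_a^\ell\Big)^{1-t/\ell}\Big\{\sum_{a,b}w_{ab}(s_b')^\ell\Big\}^{t/\ell}\le\rho^{1-t/\ell}m_\ell.$$
Since $\sum_{t\ge0}\rho^{-t/\ell}\le1+\ell/\log\rho$, it follows that
$$Em_{\ell+1}\le\rho(1+\ell/\log\rho)\,Em_\ell.$$
Also $Em_1\le\rho N$. With $\ell=1+\lfloor\log N\rfloor$, we obtain
$$E\|\mathbf M\|^2\le(Em_\ell)^{1/\ell}\le N^{1/\ell}\rho\Big(1+\frac{\ell-1}{\log\rho}\Big)\le e\rho\Big(1+\frac{\log N}{\log\rho}\Big).$$

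The entrywise real part satisfies $\|\mathrm{Re}\,\mathbf M\|\le\|\mathbf M\|$, and $\mathrm{Re}\,g_i\sim N(0,1/2)$. This proves the normal case, with $2$ in place of $\pi$. For random signs, condition on the signs of $\mathrm{Re}\,g_i$ and apply Jensen's inequality, using $E|\mathrm{Re}\,g_i|=\pi^{-1/2}$. ∎

*Proof of Proposition 1.* For (i), we may assume $\boldsymbol\theta\ne\mathbf 0$, so that $\boldsymbol\phi_k\ne\mathbf 0$. Set
$$\boldsymbol\Theta=\frac{(\mathbf W\boldsymbol\phi_k)(\mathbf G^{1/2}\boldsymbol\phi_{k+1})^\top}{\|\mathbf W\boldsymbol\phi_k\|^2}.$$
By (2.3), $\langle\mathbf F(\mathbf Z),\boldsymbol\Theta\rangle=\mathbf u^\top\mathbf Z\mathbf v$. Applying (2.3) to each term in the definition of $\mathbf G$ gives
$$\boldsymbol\phi_{k+1}^\top\mathbf G\boldsymbol\phi_{k+1}=\|\mathbf W\boldsymbol\phi_k\|^2\,\mathrm{vec}(\boldsymbol\theta)^\top\mathbf S\,\mathrm{vec}(\boldsymbol\theta),$$
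which yields the stated nuclear norm.

For (ii), monotonicity in $\mathbf S$ and (2.5) give
$$\sum_i\mathbf F(\mathbf Z_i)^\top\mathbf F(\mathbf Z_i)\preceq\mathbf I,\qquad\sum_i\mathbf F(\mathbf Z_i)\mathbf F(\mathbf Z_i)^\top\preceq2\rho_k\mathbf I.$$
The bound $\binom ab\le(ea/b)^b$ gives $N_{k+1}\le(e^2\rho_k)^{k+1}$. Hence $\log N_k\le2(k+1)+k\log\rho_k$. As $\rho_k>1$,
$$1+\frac{\log N_k}{\log(2\rho_k)}\le(k+1)\Big(1+\frac2{\log2}\Big)\le4(k+1).$$
Lemma 1 with $\rho=2\rho_k$ now gives the bound $8\pi e\,d_k\le69\,d_k$. ∎

### B. Proofs of Theorems 1 and 2

We use the following contraction inequality (Meir and Zhang, 2003). For real functions $v_i$ and $H$ on any set, 1-Lipschitz functions $\varphi_i$, and independent random signs $\epsilon_i$,
$$E\sup_x\Big[\sum_i\epsilon_i\varphi_i\{v_i(x)\}+H(x)\Big]\le E\sup_x\Big\{\sum_i\epsilon_iv_i(x)+H(x)\Big\}.\tag{B.1}$$

**Lemma 2.** *Consider one step with a fixed bounded pilot $f_0$. Let $g=f_0+\langle\mathbf Z(\cdot),\boldsymbol\theta\rangle$ with $\boldsymbol\theta=\mathbf u\mathbf v^\top$. If $\|g\|_2<\infty$ and $|g(\mathbf X)|\le B$ almost surely, then*
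$$E\mathcal R(\widehat f)\le\mathcal R(g)+\lambda\|g-f_0\|_2^2+\lambda\tau\|\boldsymbol\theta\|_F^2+\frac{138\,d_k}{\lambda\nu}.$$

*Proof.* Let $(Y_{2\nu},\mathbf X_{2\nu})$ be an independent test observation. Denote the average losses of $f_{\boldsymbol\Theta}$ on the first and last $\nu$ observations by $\mathcal R_1(\boldsymbol\Theta)$ and $\mathcal R_2(\boldsymbol\Theta)$. Let $\mathcal K$ be the feasible set of (2.6). The bounds following Theorem 5 show that $\widehat f$ is bounded, so its risk is finite.

The map $\mathbf F$ and the set $\mathcal K$ are invariant under all permutations of the $2\nu$ observations. The matrix $\widehat{\boldsymbol\Theta}$ is invariant under permutations of the last $\nu$. Exchangeability therefore gives $E\mathcal R(\widehat f)=E\mathcal R_2(\widehat{\boldsymbol\Theta})$. Moreover,
$$\mathcal R_2(\widehat{\boldsymbol\Theta})\le\min_{\mathcal K}\{\mathcal R_1(\boldsymbol\Theta)+\lambda\|\boldsymbol\Theta\|_*^2\}+\sup_{\mathcal K}\{\mathcal R_2(\boldsymbol\Theta)-\mathcal R_1(\boldsymbol\Theta)-\lambda\|\boldsymbol\Theta\|_*^2\}.$$

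In the minimum, insert the matrix representing $\boldsymbol\theta$ in Proposition 1(i). It is feasible almost surely, and its squared nuclear norm is
$$\frac1{2\nu}\sum_{i\le2\nu}\{g(\mathbf X_i)-f_0(\mathbf X_i)\}^2+\tau\|\boldsymbol\theta\|_F^2.$$
Taking expectations gives the first three terms of the lemma.

For the supremum, exchange observations $i$ and $\nu+i$ independently with probability $1/2$. This preserves $\mathbf F$, $\mathcal K$ and the joint distribution. Splitting the penalty equally between the two halves bounds the expected supremum by
$$2E\sup_{\mathcal K}\Big[\frac1\nu\sum_{i\le\nu}\epsilon_i\mathcal L\{Y_if_{\boldsymbol\Theta}(\mathbf X_i)\}-\frac\lambda2\|\boldsymbol\Theta\|_*^2\Big].$$
Condition on the data and apply (B.1) with $\varphi_i(s)=\mathcal L[Y_i\{f_0(\mathbf X_i)+s\}]$. With $\mathbf M=\nu^{-1}\sum_{i\le\nu}\epsilon_i\mathbf F(\mathbf Z_i)$, the last display is at most
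$$2E\sup_{\boldsymbol\Theta}\Big\{\langle\mathbf M,\boldsymbol\Theta\rangle-\frac\lambda2\|\boldsymbol\Theta\|_*^2\Big\}=\frac{E\|\mathbf M\|^2}{\lambda}.\tag{B.2}$$
Finally, $(2\nu)^{-1}\sum_{i\le\nu}\mathbf z_i\mathbf z_i^\top\preceq\mathbf S$. Proposition 1(ii), applied conditionally on the data, gives $E\|\mathbf M\|^2\le138\,d_k/\nu$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $f_0=0$ and $g=f$, using (2.1) and $\nu\ge n/2$. The second statement follows because $2(276)^{1/2}<34$. ∎

*Proof of Theorem 2.* As in the star aggregation method of Audibert (2007), we compare with a point on the segment from the current rule to $f$. Condition on the first $t-1$ steps and take $g=\widehat f_{t-1}/4+3f/4$. Then $|g(\mathbf X)|\le B$ almost surely, and (2.1) represents $g-\widehat f_{t-1}$ with $\|\boldsymbol\theta\|_F=3\Lambda(f)/4$.

Put $\delta=\|f-\widehat f_{t-1}\|_2$. Strong convexity on $[-B,B]$ gives
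$$\mathcal R(g)\le\tfrac14\mathcal R(\widehat f_{t-1})+\tfrac34\mathcal R(f)-\tfrac{3}{32}\mu\delta^2.$$
The last term cancels $\lambda\|g-\widehat f_{t-1}\|_2^2=3\mu\delta^2/32$ in Lemma 2. Thus $\Delta_t=E\mathcal R(\widehat f_t)-\mathcal R(f)$ satisfies
$$\Delta_t\le\frac{\Delta_{t-1}}4+\frac{828\,d_k}{\mu\nu_t}+\frac{3}{32}\mu\tau\Lambda(f)^2.$$
The choice of $T$ gives
$$4^{-T}\le16/n^2,\qquad\sum_{t=1}^T4^{t-T}/\nu_t\le2/\nu_T\le16/n.\tag{B.3}$$
Also $\Delta_0\le B\le1/\mu$, because $2B\mu\le\int K_h=1$. Iterating the recursion proves the theorem. ∎

### C. Proof of Theorem 3

We first show that every affine $f$ with $\|f\|_2\le B$ satisfies
$$\mathcal R(f)-\mathcal R(f^*)\ge\mu\|f-f^*\|_2^2.\tag{C.1}$$
Put $g=f-f^*$, $b=3m_0^2B$, and $f_s=f^*+sg$ for $0\le s\le1$. Assumption (B1) gives $Eg^4\le2m_0^4\|g\|_2^4$. Since $\|f_s\|_2\le B$, the Cauchy–Schwarz and Markov inequalities give
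$$E\{g^2I(|f_s|>b)\}\le2^{1/2}m_0^2\|g\|_2^2\,B/b\le\|g\|_2^2/2.$$
The derivative of $s\mapsto\mathcal R(f^*+sg)$ vanishes at zero. Taylor's formula therefore yields
$$\mathcal R(f)-\mathcal R(f^*)=\int_0^1(1-s)E\{K_h(1-Yf_s)g^2\}\,ds\ge\mu(b)\|g\|_2^2/4,$$
which is (C.1).

Condition on the first $t-1$ steps. Now $\mathbf F$ and $\mathcal K$ are fixed. The proof of Lemma 2 applies up to (B.2), with an independent copy of the sample as the second half and $f^*$ as the feasible comparator.

To bound $E\|\mathbf M\|^2$, we use the following consequence of Talagrand's comparison theorem in its tail form (Vershynin, 2018, Section 8.6). Suppose a centered random vector $\boldsymbol\zeta$ satisfies $\|\mathbf t^\top\boldsymbol\zeta\|_{\psi_2}\le c(\mathbf t^\top\mathbf S\mathbf t)^{1/2}$ for all $\mathbf t$. Then every seminorm $\mathcal N$ satisfies
$$E\mathcal N(\boldsymbol\zeta)^2\le Cc^2\,E\mathcal N(\mathbf S^{1/2}\mathbf g)^2,$$
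where $\mathbf g$ is standard normal.

Each $\mathbf t^\top\mathbf z$ is affine in $\mathbf X$. By (B1), the vector $\boldsymbol\zeta=\nu_t^{-1/2}\sum_{i\le\nu_t}\epsilon_i\mathbf z_i$ meets the hypothesis with $c=Cm_0$. Take $\mathcal N(\mathbf z)=\|\mathbf F(\mathbf Z)\|$, and apply Proposition 1(ii) to the columns of $\mathbf S^{1/2}$. This gives $E\|\mathbf M\|^2\le Cm_0^2d_k/\nu_t$.

Let $\Delta_t=E\mathcal R(\widehat f_t)-\mathcal R(f^*)$. Using (C.1) and $\lambda=\mu/4$, we obtain
$$\Delta_t\le\frac{\Delta_{t-1}}4+\frac\mu4\tau\Lambda(f^*)^2+\frac{Cm_0^2d_k}{\mu\nu_t}.$$
Since $\mu\|f^*\|_2^2\le\Delta_0\le\|f^*\|_2$, we have $\Delta_0\le1/\mu$. Iterate using (B.3) and $m_0\ge1$, and apply (C.1) to $\widehat f_T$. ∎

### D. Proof of Theorem 4

Let $\mathbf A'$ be an independent copy of $\mathbf A$, and put $\omega=\langle\mathbf A,\mathbf A'\rangle$. We first show that, for integers $s\ge1$,
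$$(E|\omega|^s)^{1/s}\le3\left\{\frac{s(r^2+s)}{r^2pq}\right\}^{1/2}.\tag{D.1}$$
By invariance, $\omega$ is distributed as $r^{-1}\sum_{j,l\le r}U_{jl}V_{jl}$. Realize $\mathbf U$ as the polar factor of a $p\times r$ standard normal matrix $\boldsymbol\Gamma$. Then $E(\boldsymbol\Gamma\mid\mathbf U)=a_p\mathbf U$, where $a_p=E\|\boldsymbol\Gamma\|_*/r$. We have
$$E\,\mathrm{tr}(\boldsymbol\Gamma^\top\boldsymbol\Gamma)=pr,\qquad E\,\mathrm{tr}\{(\boldsymbol\Gamma^\top\boldsymbol\Gamma)^2\}=pr(p+r+1)\le3p^2r,$$
so Hölder's inequality gives $a_p\ge(p/3)^{1/2}$. The same argument applies to $\mathbf V$.

By Jensen's inequality, the $L^s$ norm of $\omega$ is at most $3(r^2pq)^{-1/2}$ times that of a sum of $r^2$ independent products of two independent standard normal variables. That sum is distributed as a standard normal variable times an independent $\chi_{r^2}$ variable. Their $L^s$ norms are at most $s^{1/2}$ and $(r^2+s)^{1/2}$, which proves (D.1).

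Let $h_j$ be the orthonormal Hermite polynomials. Given $\mathbf A$, the likelihood ratio of one observation is bounded and has the expansion
$$\sum_{j\ge0}(c_j+c_j'Y)h_j(\xi),\qquad\xi=\langle\mathbf X,\mathbf A\rangle,$$
where $c_j=E_{H_1}h_j(\xi)$ and $c_j'=E_{H_1}\{Yh_j(\xi)\}$. Under $H_1$, $\xi\sim N(0,1/\kappa)$.

Put $\gamma_j=c_j^2+c_j'^2$. By parity, one of the two terms vanishes. Thus $\gamma_0=1$ and $\gamma_1\le1/\kappa$. The inequality $|h_j(x)|\le\exp(x^2/4)$ (Indritz, 1961) gives $\gamma_j\le2$ for all $j$. Consequently,
$$\gamma(x):=\sum_j\gamma_jx^j\le\exp(x/\kappa+4x^2),\qquad0\le x\le1/2.$$

Project the likelihood ratio of the full sample, averaged over $\mathbf A$, onto the functions of degree at most $D$ in the inputs. This retains the Hermite products of total degree at most $D$. We have $E_{H_0}\{h_j(\langle\mathbf X,\mathbf A\rangle)h_l(\langle\mathbf X,\mathbf A'\rangle)\}=\omega^jI(j=l)$. The squared norm of the projection is therefore
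$$1+\sum_{s=1}^Db_sE\omega^s,$$
where $b_s\ge0$ is the coefficient of $x^s$ in $\gamma(x)^n$.

For $1\le s\le D$, take $x=\min\{(s/n)^{1/2}/2,\ \kappa s/n\}$, which is at most $1/2$. Then $b_s\le x^{-s}\gamma(x)^n\le(e^2/x)^s$. By (D.1),
$$\frac{e^2}{x}(E|\omega|^s)^{1/s}\le e^2\max\left[6\left\{\frac{n(r^2+D)}{r^2pq}\right\}^{1/2},\ \frac{3\cdot2^{1/2}\,n}{\kappa(pq)^{1/2}}\right]\le\eta.$$
The squared norm is thus at most $1+\eta/(1-\eta)$. Subtract the constant term and apply the Cauchy–Schwarz inequality. ∎

### E. Proof of Theorem 5

We use the capacity potential from operator scaling. With $\boldsymbol\Omega=\mathbf W^\top\mathbf W$, define
$$\mathcal V(\boldsymbol\Omega)=\log\det\Phi_{\mathbf S}(\boldsymbol\Omega)-\rho_k\log\det\boldsymbol\Omega.$$
An update replaces $\boldsymbol\Omega$ by $\mathbf W^\top(\mathbf I-\boldsymbol\xi\boldsymbol\xi^\top/2)\mathbf W$, which halves its determinant. Let $\mathbf G'$ be the new value of $\mathbf G$. By concavity,
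$$\log\det\mathbf G'-\log\det\mathbf G\le\mathrm{tr}\{\mathbf G^{-1}(\mathbf G'-\mathbf G)\}=-\boldsymbol\xi^\top\mathbf H\boldsymbol\xi/2<-\rho_k.$$
Each update therefore lowers $\mathcal V$ by at least $(1-\log2)\rho_k\ge\rho_k/4$.

To bound $\mathcal V$ below, let $\mathbf x_a$ be an orthonormal eigenbasis of $\boldsymbol\Omega$, with eigenvalues $s_a$. Let $\mathbf y_b$ be an orthonormal eigenbasis of $\Phi_{\mathbf I}(\boldsymbol\Omega)$, and put
$$w_{ab}=\sum_{j,l}\{\mathbf x_a^\top\mathbf L(\mathbf E_{jl})\mathbf y_b\}^2.$$
By (2.4), $\sum_aw_{ab}=1$ and $\sum_bw_{ab}=\rho_k$. Jensen's inequality gives
$$\log\det\Phi_{\mathbf I}(\boldsymbol\Omega)=\sum_b\log\sum_aw_{ab}s_a\ge\sum_{a,b}w_{ab}\log s_a=\rho_k\log\det\boldsymbol\Omega.$$

Let $s_{\min}$ and $s_{\max}$ be the extreme eigenvalues of $\mathbf S$. Monotonicity in $\mathbf S$ now yields $\mathcal V(\boldsymbol\Omega)\ge N_{k+1}\log s_{\min}$ for every $\boldsymbol\Omega$, and $\mathcal V(\mathbf I)\le N_{k+1}\log s_{\max}$. The number of updates is at most
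$$4N_{k+1}\log\kappa(\mathbf S)/\rho_k=4N_k\log\kappa(\mathbf S).\qquad∎$$

### F. Proof of Corollary 1

Set $P_j=rp_j+2$. Let $\mathbf Z$ be the block diagonal tensor whose blocks are $r$ copies of $\mathbf X$, the scalar $1$ and the scalar $f_0(\mathbf X)$. Using $m$th roots in place of square roots gives the representation (2.1) with $\boldsymbol\theta=\mathbf u_1\otimes\cdots\otimes\mathbf u_m$. Its norm is at most $\Lambda(f)$ when $|c|\le1$, and scalar multiples of $\boldsymbol\theta$ remain of rank one.

Index the rows of the lift by $m$ multi-indices $\alpha^{(1)},\ldots,\alpha^{(m)}$, each summing to $k$. The entry in the column $(\alpha^{(j)}+e_{i_j})_{j\le m}$ is
$$Z_{i_1\cdots i_m}\prod_{j=1}^m\left\{\frac{\alpha^{(j)}_{i_j}+1}{k+1}\right\}^{1/2}.$$
The calculations behind (2.3) and (2.4) factor over the modes. Both identities therefore hold, with $\rho_k=N_{k+1}/N_k=\prod_j\{(P_j+k)/(k+1)\}$. Now $N_{k+1}\le(e^m\rho_k)^{k+1}$, so the factor $4(k+1)$ in Section A becomes $2m(k+1)$. Sections A, B, C and E use no other property of the lift.

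For the lower bound, $\omega$ is a product of $m$ independent inner products of uniform unit vectors. Hence $(E|\omega|^s)^{1/s}\le(s^m/\prod_jp_j)^{1/2}$. When $\kappa\ge n^{1/2}$, the choice in Section D is $x=(s/n)^{1/2}/2$. Since $2e^2<15$, that argument gives the stated value of $\eta$. ∎
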